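# ON THE LIMITS OF BACKWARD INDUCTION IN CONTROLLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

Derman reduced the average-cost, total-cost and ratio problems for a finite controlled Markov chain to small linear programs. We ask whether these programs can be replaced by a finite backward induction, designed with full knowledge of the transition law and valid for all costs. For almost every law with $L+1$ states and $K$ decisions, an exact backward induction must contain at least $K^L/L^3$ alternatives, while listing every deterministic stationary rule takes $K^{L+1}$. Below the first size, the error can fall at most geometrically with the number of stages. For most members of a family of average-cost problems with rational data, the better of value iteration and enumeration is therefore optimal among backward inductions at every accuracy, up to a factor polynomial in $L$ and $K$. For a ratio with almost any denominator, the exponential bound holds even when the decisions do not affect the chain.

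## 1. Introduction

Consider a system with states $0,\dots,L$ and decisions $1,\dots,K$, where $L\ge1$ and $K\ge2$. Decision $k$ in state $i$ costs $w_{ik}>0$ and leads to state $j$ with probability $q_{ij}(k)$. There are $N=K(L+1)$ pairs $e=(i,k)$. As in Derman [1], $C''$ denotes the class of the $K^{L+1}$ deterministic stationary rules. We identify $R\in C''$ with its set of pairs $(i,R(i))$. Three problems are treated in [1].

*Problem 1.* Minimize the long-run average cost. The chain is assumed irreducible under every stationary rule.

*Problem 2.* Minimize the expected total cost until absorption, starting from state 0. We leave the absorbing state off the list of states, so here $\sum_jq_{ij}(k)\le1$. Absorption is assumed certain from every state under every stationary rule.

*Problem 3.* Minimize the ratio of the long-run averages of the costs $w_{ik}$ and of fixed costs $w''_{ik}>0$, under the assumption of Problem 1. The choice $w''_{ik}=1$ gives Problem 1.

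In each problem we hold the other data fixed and write $V(w)$ for the optimal value. A *recursion* is a finite sequence of functions

$$F_g(w)=\min_{a\in I_g}\Big\{c_a(w)+\sum_{j<g}p_{aj}F_j(w)\Big\},\qquad g=1,\dots,m, \tag{1}$$

where the $c_a$ are arbitrary affine functions and $p_{aj}\ge0$. The members of the finite, nonempty sets $I_g$ are its *alternatives*, and their total number $s$ is its *size*. Its *depth* $T$ is the greatest length of a chain of functions, each occurring with a positive coefficient in the definition of the next. Thus $1\le T\le m\le s$. Its *error* is the supremum of $|F_m(w)-V(w)|$ over $0<w_{ik}\le1$. It is *exact* if the error is zero.

The structure and coefficients of (1) may depend in any way on the data other than $w$, and the work of finding them is not counted. Value iteration and its Gauss–Seidel variants are recursions. So is backward induction on any finite-horizon problem, with any finite state space, whose costs are affine in $w$. Since $C''$ contains an optimal rule [1], listing its members gives an exact recursion of size $K^{L+1}$.

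Derman used functional equations to reach the class $C''$, and linear programming, following Manne [11], to search within it. Our results show that finite functional equations cannot take over the second step:

(i) For almost every law, in each of the three problems, enumeration of $C''$ is within a factor $KL^3$ of the smallest exact recursion. Below size $K^L/L^3$, convergence is at best geometric in the depth (Theorems 1 and 2).

(ii) For most members of a family of rational instances of Problem 1, the least size giving error $\varepsilon$ is $\min\{K^L,\log(1/\varepsilon)\}$, up to factors polynomial in $L$ and $K$ (Theorem 3).

(iii) On a chain that the decisions do not influence, passing from an average to a ratio with almost any $w''$ raises the least exact size from at most $N+1$ to at least $K^L/L^3$ (Theorem 4).

Jerrum and Snir [7] proved exponential bounds for recursions using only minima and sums. We follow their general plan of charging few solutions to each operation. Fiorini and Pashkovich [3] obtained related bounds for shortest-route formulations. Up to signs, (1) is an input-convex maxout network, and Hertrich and Loho [5] showed that a small network of this kind yields a small linear program.

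The closest work is that of Hertrich and Stargalla [6], who disproved the converse using assignments and directed spanning trees. For the assignment program with $N$ inequalities their bound is $2^{\Omega(\sqrt N)}$, and it concerns exact computation. Ours is $2^{N/2}/N^{O(1)}$ when $K=2$. This is the largest possible separation up to a constant factor in the exponent, and it comes with a bound for approximate computation.

For controlled chains, Feinberg and Huang [2] showed that value iteration itself is not strongly polynomial. Goyal and Grand-Clément [4] and Lee and Ryu [9] bounded the convergence of iterations obeying a span condition, for fewer steps than there are states. We need neither restriction, but we require $p_{aj}\ge0$. Our bounds therefore do not cover methods that subtract computed values or branch on comparisons, such as policy iteration. As (ii) makes plain, the exponential bound concerns exact or extremely accurate evaluation.

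## 2. A Lower Bound for Recursions

We shall use the linear programming formulation

$$V(w)=\min\{w\cdot x:\ Ax=b,\ x\ge0\},\qquad b=(1,0,\dots,0). \tag{2}$$

The matrix $A$ has rows $A^0,\dots,A^L$ and columns $A_e$. Its entry in row $j$ and column $(i,k)$ is $\delta_{ij}-q_{ij}(k)$, except that in Problems 1 and 3 the row $A^0$ is $w''$. See [1] for these two problems and [8] for this form of Problem 2.

The columns belonging to any $R\in C''$ form a feasible basis, whose solution we call $x^R$. The row space of $A$ contains a positive vector. In Problems 1 and 3 this is $A^0$. In Problem 2 it is $\sum_jy_jA^j$, where $y_j$ is the greatest expected time to absorption from $j$.

Define the *passage vector* $\psi_R$ of a rule by $\psi_R(0)=1$ and, for $i\ge1$, as follows. In Problems 1 and 3, $-\psi_R(i)$ is the expected $w''$-cost of going from $i$ to 0. In Problem 2, $\psi_R(i)$ is the probability of reaching 0 from $i$. Conditioning on the first step gives

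$$\psi_R\cdot A_{(i,R(i))}=0,\qquad i=1,\dots,L. \tag{3}$$

Passage vectors do not depend on what happens in state 0. Let $M$ be the number of distinct passage vectors, and let $X$ contain one rule for each, chosen with $R(0)=1$.

Put $f=(0,1)$ and $\alpha=A_f$. For $R\in X$, multiplying $Ax^R=b$ by $\psi_R$ gives $x^R_f\,(\alpha\cdot\psi_R)=1$. We may therefore set

$$\varphi_R=\frac{\psi_R}{\alpha\cdot\psi_R},\qquad\text{so that}\quad \varphi_R\cdot A_e=\delta_{ef}\quad(e\in R). \tag{4}$$

By a *difference* we mean a vector $\varphi_R-\varphi_S$ with $R\ne S$ in $X$. All differences are orthogonal to $\alpha$, so their span has dimension at most $L$. The next condition will be shown in Section 3 to hold almost always.

*Assumption G.* The numbers $\alpha\cdot\psi_R$, $R\in X$, are distinct. Whenever a difference $\varphi_R-\varphi_S$ lies in the span $W$ of differences $\varphi_{R_i}-\varphi_{S_i}$, $i=1,\dots,r$, we have $\varphi_R-\varphi_{R_i}\in W$ for some $i$.

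**Theorem 1.** *In any of the three problems, suppose Assumption G holds. There are constants $\kappa>0$ and $\Lambda\ge1$, depending only on the fixed data, such that every recursion of size $s<M/L^3$ and depth $T$ has error at least $\kappa\Lambda^{-T}$. In particular, every exact recursion has size at least $M/L^3$.*

*Proof:* We attach to each $F_g$ an affine function of $\varphi$. The function attached to an accurate $F_m$ separates every $\varphi_R$ from all the others, whereas one alternative can create such separation for only $L^3$ rules. We may suppose $M\ge2$. Let $\varepsilon$ be the error.

Choose $w^0$ in the row space of $A$ with coordinates strictly between 0 and 1. Choose $\theta>0$ so that all the points $w^0+\theta A^j$ and $w^0+\theta u_e$ lie in $(0,1]^N$, where the $u_e$ are the unit vectors. For $R\in X$ let $\Sigma_R$ consist of the $N+1$ points

$$w^0,\qquad w^0+\theta A^j\quad(j=0,\dots,L),\qquad w^0+\theta u_e\quad(e\notin R),$$

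and let $w^R$ be their centroid. A point in their convex hull has the form $w=A^\top y+\xi$, where $\xi\ge0$ vanishes on $R$. For feasible $x$ we have $w\cdot x=y\cdot b+\xi\cdot x$. Hence

$$V(w)=w\cdot x^R\quad\text{on the convex hull of }\Sigma_R. \tag{5}$$

For any function $F$ of the costs, define an affine function of $\varphi\in\mathbb R^{L+1}$ by

$$\hat F(\varphi)=\sum_j\varphi(j)\frac{F(w^0+\theta A^j)-F(w^0)}{\theta}+\sum_e(\delta_{ef}-\varphi\cdot A_e)\frac{F(w^0+\theta u_e)-F(w^0)}{\theta}.$$

The map $F\mapsto\hat F$ is linear. If $F$ is affine, then $\hat F$ is constant and equals the coefficient of $w_f$ in $F$, because

$$\sum_j\varphi(j)A^j+\sum_e(\delta_{ef}-\varphi\cdot A_e)u_e=u_f.$$

At $\varphi=\varphi_R$ the terms with $e\in R$ vanish by (4). Thus, for every $F$,

$$|\hat F(\varphi_R)|\le\Gamma\sum_{w\in\Sigma_R}|F(w)|, \tag{6}$$

where

$$\Gamma=\theta^{-1}\max_{R\in X}\Big(\sum_j|\varphi_R(j)|+\sum_e|\delta_{ef}-\varphi_R\cdot A_e|\Big).$$

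For an affine function $\ell$ of $\varphi$ and $R\in X$, put

$$\nu(\ell,R)=\min_{S\in X,\ S\ne R}|\ell(\varphi_R)-\ell(\varphi_S)|.$$

By (5), and by (6) applied to $F_m(w)-w\cdot x^S$, we have $|\hat F_m(\varphi_S)-x_f^S|\le\Gamma(N+1)\varepsilon$ for all $S\in X$. The numbers $x_f^S=1/(\alpha\cdot\psi_S)$ are distinct. If $\Delta>0$ is the least distance between two of them, then

$$\nu(\hat F_m,R)\ge\Delta-2\Gamma(N+1)\varepsilon,\qquad R\in X. \tag{7}$$

For a bound in the other direction we need a lemma. Let $H\ge1$ be the largest sum of absolute coefficients that occurs when a difference is written as a combination of linearly independent differences.

**Lemma.** *Under Assumption G, let $\ell_1,\dots,\ell_r$ be affine functions. For all but at most $(L-1)L^2$ rules $R\in X$,*

$$\nu\Big(\sum_j\ell_j,R\Big)\le r(2H)^{L-1}\sum_j\nu(\ell_j,R).$$

*Proof:* We first show that each affine $\ell$ has at most $L$ *centers* $R_i\in X$ such that every $R\in X$ satisfies

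$$|\ell(\varphi_R)-\ell(\varphi_{R_i})|\le H\,\nu(\ell,R)\quad\text{for some }i. \tag{8}$$

List the differences in nondecreasing order of their gaps $|\ell(\varphi_R)-\ell(\varphi_S)|$. Keep those not in the span of their predecessors, and call them $\varphi_{R_i}-\varphi_{S_i}$. There are at most $L$ of them.

Given $R$, let $S$ attain $\nu(\ell,R)$. Then $\varphi_R-\varphi_S$ lies in the span of the kept differences with gaps at most $\nu(\ell,R)$. By Assumption G, so does some $\varphi_R-\varphi_{R_i}$. The definition of $H$ gives (8).

Next consider two functions. Assign to each rule a center satisfying (8) for $\ell_1$ and one for $\ell_2$. This divides $X$ into at most $L^2$ groups. From each group remove a rule $R^*$ minimizing $\nu(\ell_1,\cdot)+\nu(\ell_2,\cdot)$. Comparing any other member $R$ with $R^*$ through their common centers gives

$$\nu(\ell_1+\ell_2,R)\le2H\big(\nu(\ell_1,R)+\nu(\ell_2,R)\big). \tag{9}$$

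Finally, $\nu(\ell,R)$ depends only on the linear part of $\ell$ restricted to the span of the differences. If all the restricted linear parts of the $\ell_j$ vanish, there is nothing to prove. Otherwise choose from them a basis of their span with greatest absolute determinant, as in Auerbach's lemma. It has at most $L$ members. By Cramer's rule, each restricted part has coordinates in $[-1,1]$ in this basis, so the sum has coordinates in $[-r,r]$. Use $\nu(t\ell,R)=|t|\nu(\ell,R)$ and apply (9) at most $L-1$ times. This proves the lemma.

We return to the theorem. For $a\in I_g$ define

$$h_a=c_a+\sum_{j<g}p_{aj}F_j-F_g\ \ge0.$$

Up to a constant, $\hat F_g$ is the sum of $-\hat h_a$ and the functions $p_{aj}\hat F_j$. This sum has $g\le s<M$ terms. Discard the rules excepted by the lemma for this sum, and also one rule minimizing $|\hat h_a(\varphi_R)|$ over $X$. Comparison with that last rule shows that every remaining $R$ satisfies $\nu(\hat h_a,R)\le2|\hat h_a(\varphi_R)|$.

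Each alternative discards at most $L^3$ rules. Since $sL^3<M$, some $R\in X$ is never discarded. Fix it, and put $\Lambda=M(2H)^{L-1}$. By (6), for all $g$ and $a\in I_g$,

$$\nu(\hat F_g,R)\le\Lambda\Big(2\Gamma\sum_{w\in\Sigma_R}h_a(w)+\sum_{j<g}p_{aj}\,\nu(\hat F_j,R)\Big). \tag{10}$$

Now let

$$\rho_g=(N+1)F_g(w^R)-\sum_{w\in\Sigma_R}F_g(w),$$

and take $a\in I_g$ attaining the minimum in (1) at $w^R$. Since $h_a(w^R)=0$ and $c_a$ is affine,

$$\rho_g=\sum_{w\in\Sigma_R}h_a(w)+\sum_{j<g}p_{aj}\rho_j. \tag{11}$$

In particular all the $\rho_g$ are nonnegative. Let $T_g\le T$ be the greatest length of a chain ending at $F_g$. Induction on $g$, using (10) and (11), gives

$$\nu(\hat F_g,R)\le2\Gamma\Lambda^{T_g}\rho_g.$$

By (5), $\rho_m\le2(N+1)\varepsilon$. Together with (7) this yields

$$\varepsilon\ge\frac{\Delta}{6\Gamma(N+1)}\,\Lambda^{-T}, \tag{12}$$

and the theorem follows.

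## 3. Application to Almost All Transition Laws

Assumption G can be secured by varying a single row of transition probabilities. Below, "almost every" refers to Lebesgue measure on the stochastic rows in Problems 1 and 3, and on the substochastic rows in Problem 2.

**Theorem 2.** *Consider any of the three problems, with $w''$ fixed in Problem 3.*

*(a) Whatever the other data, Assumption G holds for almost every admissible row $(q_{0j}(1))_j$.*

*(b) For almost every transition law, Assumption G holds and $M=K^L$. The least size of an exact recursion then lies between $K^L/L^3$ and $K^{L+1}$.*

The geometric fact behind (a) is a form of Lovász's theorem on cutting subspaces by a generic hyperplane [10]; see also Raz and Wigderson [13]. We give a direct proof, with a degree bound for later use.

*Proof:* Hold the $\psi_R$ fixed and regard $\alpha\in\mathbb R^{L+1}$ as a variable. Where it is defined, $\varphi_R-\varphi_S$ is a nonzero multiple of

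$$(\alpha\cdot\psi_S)\psi_R-(\alpha\cdot\psi_R)\psi_S,$$

a vector linear in $\alpha$. For each nonempty set of at most $L$ unordered pairs whose vectors are independent for some $\alpha$, select a maximal minor that is not identically zero. Let $\Pi(\alpha)$ be the product of these minors and of the forms $\alpha\cdot\psi_R$ and $\alpha\cdot(\psi_R-\psi_S)$, $R\ne S$. This is a nonzero homogeneous polynomial with

$$\deg\Pi\le L(M^2/2)^L+M^2\le2M^{2L}. \tag{13}$$

On the open set where $\Pi\ne0$, each family of differences has constant rank.

We claim that Assumption G holds at every point $\alpha^0$ of this set. Its first part is immediate. For the second, let $W(\alpha)$ be the span of the given differences $\varphi_{R_i}-\varphi_{S_i}$. Put $R$ and $S$ in the same class when $\varphi_R-\varphi_S\in W(\alpha)$. By constancy of ranks, the classes do not depend on $\alpha$.

Choose a vector orthogonal to $W(\alpha^0)$ whose inner products with the $\varphi_R$ at $\alpha^0$ differ from class to class. Let $y(\alpha)$ be its orthogonal projection on $W(\alpha)^\perp$. This is differentiable in $\alpha$, since a fixed subfamily of the differences is a basis of $W(\alpha)$. The product $y(\alpha)\cdot\varphi_R$ has a common value $t_Y(\alpha)$ on each class $Y$, so

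$$y(\alpha)\cdot\psi_R=t_Y(\alpha)\,(\alpha\cdot\psi_R),\qquad R\in Y.$$

Take gradients at $\alpha^0$ and divide by $\alpha^0\cdot\psi_R$. If $J$ is the Jacobian of $y$ there, we obtain

$$J^\top\varphi_R=\nabla t_Y+t_Y\varphi_R,\qquad R\in Y.$$

Every difference within $Y$ is therefore an eigenvector of $J^\top$ with eigenvalue $t_Y$, and different classes have different eigenvalues.

A difference $\varphi_R-\varphi_S\in W(\alpha^0)$ is such an eigenvector. It is also a combination of the eigenvectors $\varphi_{R_i}-\varphi_{S_i}$, so it shares its eigenvalue with one of them. Hence $R$ lies in the class of some $R_i$, which proves the claim.

In Problems 1 and 3, $\alpha=(w''_f,-q_{01}(1),\dots,-q_{0L}(1))$. By homogeneity, $\Pi$ remains a nonzero polynomial in these $L$ probabilities. In Problem 2 the initial coordinate is $1-q_{00}(1)$, and all the coordinates are free. This proves (a).

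For (b), suppose two rules $R$ and $S$ have the same passage vector, although $k=S(i)\ne R(i)$ for some $i\ge1$. By (3),

$$\psi_R\cdot A_{(i,k)}=0. \tag{14}$$

The vector $\psi_R$ does not depend on the row $(q_{ij}(k))_j$, and (14) is a nontrivial affine equation in that row. Indeed, in Problems 1 and 3 each free variable $q_{ij}(k)$, $j\ge1$, has coefficient $-\psi_R(j)>0$. In Problem 2, $q_{i0}(k)$ has coefficient $-1$. Thus $M=K^L$ almost everywhere. Part (a), Fubini's theorem and Theorem 1 complete the proof.

One state with random transitions is enough to make Problem 1 exponentially hard for exact recursions. Take $K=2$ and $L\ge2$. State $L$ always leads to 0. In states $1,\dots,L-1$, decision 1 leads to 0 and decision 2 leads to $L$. Under either decision, state 0 leads to $j\ge1$ with probability $L^{-1}\exp(-\sqrt{P_j})$, where $P_j$ is the $j$th prime, and otherwise to itself.

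Here $M=2^{L-1}$ and $\Pi$ has rational coefficients. The $L$ probabilities are algebraically independent by the Lindemann–Weierstrass theorem, so $\Pi(\alpha)\ne0$. Every exact recursion therefore has size at least $2^{L-1}/L^3$.

By contrast, when all transitions are deterministic, size $O(KL^3)$ suffices, even without irreducibility. The optimal average is then the minimum, over reachable states $i$ and $1\le t\le L+1$, of $1/t$ times the least cost of a closed walk of $t$ steps through $i$. The usual shortest-route recursion computes these costs.

We next consider rational data of polynomial length, at every accuracy. Let $s(\varepsilon)$ be the least size of a recursion with error at most $\varepsilon$. Logarithms are to base 2.

**Theorem 3.** *Let $D=200LK^{2L^2}$. Choose the $q_{ij}(k)$, $j\ge1$, independently and uniformly from $\{1/D,2/D,\dots,1/(2L)\}$, and give the remaining probability to $q_{i0}(k)$. With probability at least $0.97$, Problem 1 satisfies, for all $0<\varepsilon\le\frac12$,*

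$$\min\Big\{\frac{K^L}{L^3},\ \frac{\log(1/\varepsilon)}{c_0L^5\log K}\Big\}\le s(\varepsilon)\le\min\big\{K^{L+1},\ N\lceil\log(1/\varepsilon)\rceil\big\},$$

*where $c_0$ is an absolute constant.*

*Proof:* We use the following bound [14]. If the variables of a nonzero polynomial are drawn independently and uniformly from a finite set, the probability that it vanishes is at most its degree divided by the size of the set.

Here the set has $100K^{2L^2}$ members. There are at most $LK^{L+1}\le K^{2L^2}$ equations (14), so the probability that any of them holds is at most $0.01$. Given the rows of states $1,\dots,L$, the probability that $\Pi(\alpha)=0$ is at most $0.02$, by (13). Outside these events, $M=K^L$ and Assumption G holds.

It remains to estimate the constants in (12). Put $Z=((L+1)D)^{L+1}$, so that $\log Z=O(L^3\log K)$. The matrix $DA$ is integral, with entries of absolute value at most $D$. By (4) and Cramer's rule, each $\varphi_R$ is an integer vector divided by an integer, with all these integers at most $Z$ in absolute value. Since $x_f^R=\varphi_R(0)$, we get $\Delta\ge Z^{-2}$. Taking $w^0=\frac12A^0$ and $\theta=\frac14$ gives $\Gamma\le4(N+2)(L+1)Z$.

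Each difference has integer numerators bounded by $2Z^2$ over a common denominator bounded by $Z^2$. A second use of Cramer's rule gives

$$H\le L\cdot L!\,(2Z^2)^{L+1}.$$

Hence $\log\Lambda=O(L^5\log K)$. By (12), a recursion of size $s<K^L/L^3$ and error at most $\varepsilon$ satisfies $\log(1/\varepsilon)\le c_0TL^5\log K$. Since $T\le s$, the lower bound follows.

The first upper bound is enumeration. For the second, note that $q_{i0}(k)\ge\frac12$, and use the familiar reduction to a discounted problem:

$$U_i^0=0,\qquad U_i^t=\min_k\Big\{\tfrac12w_{ik}+\sum_j\big(q_{ij}(k)-\tfrac12\delta_{j0}\big)U_j^{t-1}\Big\}.$$

This iteration is a contraction of modulus $\frac12$, and its fixed point $U$ has coordinates in $[0,1]$. That point satisfies

$$U_0+2U_i=\min_k\Big\{w_{ik}+\sum_jq_{ij}(k)\,2U_j\Big\},$$

which is the average-cost optimality equation. Thus $U_0=V(w)$, and $U_0^T$ is given by a recursion of size $NT$ with error at most $2^{-T}$. The theorem is proved.

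The systems of Theorem 3 mix rapidly. We have not determined whether slowly mixing systems can require superpolynomial size for only polynomially many digits of accuracy.

## 4. Ratios on an Uncontrolled Chain

Derman's lemma on linear-fractional objectives [1] shows that a denominator adds one variable and one equation to a linear program. Megiddo [12] showed that it costs only a polynomial factor for algorithms that add and branch on comparisons. No such principle holds for recursions.

**Theorem 4.** *Suppose that $q_{ij}(k)$ does not depend on $k$ and that the chain is irreducible. Then Problem 1 has an exact recursion of size $N+1$. For almost every positive $w''$, every exact recursion for Problem 3 has size at least $K^L/L^3$.*

*Proof:* Let $\pi$ be the stationary distribution. The value of Problem 1 is $\sum_i\pi_i\min_kw_{ik}$, which proves the first assertion.

Put $v_{ik}=\pi_iw_{ik}$ and $d_{ik}=\pi_iw''_{ik}$. The value of Problem 3 is

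$$\min_{R\in C''}\frac{\sum_iv_{iR(i)}}{\sum_id_{iR(i)}}. \tag{15}$$

Rescaling inputs and output by positive factors does not change the size of a recursion. Since (15) is positively homogeneous in $v$, a recursion exact on one box $0<v_{ik}\le\bar v_{ik}$ can be rescaled to be exact on any other. The least exact size thus depends only on $d$, and it suffices to prove the second assertion for one chain.

Let states $1,\dots,L$ lead to 0, and let 0 lead to $j$ with probability $\beta_j>0$. Then

$$\psi_R=(1,-w''_{1R(1)},\dots,-w''_{LR(L)}),$$

so $M=K^L$ whenever the $w''_{ik}$ are distinct. For each such $w''$, Assumption G holds for almost every $\beta$, by Theorem 2(a). The assumption is a semialgebraic, hence measurable, condition on $(w'',\beta)$. By Fubini's theorem there is a $\beta$ for which it holds for almost every $w''$. Theorem 1, applied to this chain, finishes the proof.

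For $K=2$ the theorem has a geometric reading. With $n=L+1$, the feasible set of (2) is a projective image of the $n$-dimensional cube and has $N=2n$ facets. An input-convex network with $m$ two-way maxout units that computes its support function becomes, on changing signs, an exact recursion of size $2m$. For almost every $w''$ such a network therefore has at least $2^{n-2}/(n-1)^3$ units, although $n+1$ suffice for the cube itself.

Any polytope with at most $N$ facets, or any projection of one, has at most $2^N$ vertices, and hence a network with at most $2^N$ units. The separation between linear programs and recursions obtained here is thus best possible up to a constant factor in the exponent.
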